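# Selection of Optimal Controls and Exact Error Constants in the Discrete Approximation of Relaxed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization of a relaxed optimal control problem with terminal constraints. The data are of class $C^1$ in time and state, the control set is compact, and the partitions have a limiting step profile. No convexity or coercivity is assumed, and the optimal controls need not be unique or have any particular structure. We determine the exact first-order term of the error in the optimal value, and we prove that limits of discrete optimal controls minimize an explicit second functional among all optimal controls. This holds for a free endpoint, for unique normal multipliers, and for almost every feasible right-hand side at which the equality constraints, if any, are regular. The exceptional set cannot be removed. For a free endpoint, we also obtain the expansion for classical discrete controls.

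**Key Words.** Optimal control, relaxed controls, Euler scheme, selection principle, asymptotic error, chattering.

## 1. Introduction

Nonconvex optimal control problems are commonly relaxed and then discretized. Chryssoverghi and Bacopoulos (Ref. 1) studied the Euler scheme for the relaxed problem of Warga (Ref. 2) with terminal constraints. Their Theorem 4.1 states that cluster points of discrete optimal controls are optimal. It does not say which optimal controls are reached, or how large the error is. It also needs a further hypothesis: the comparison controls in its proof need not be admissible, and Example 4.2(a) below contradicts the statement.

The optimal values are known to converge when the constraints are suitably perturbed (Ref. 3), and the Euler scheme has order one for convex Lipschitz inclusions (Ref. 4). Error bounds for the controls are available under coercivity, growth, or structural conditions (Refs. 5–7). The closest work known to us is that of Karlsson et al. (Ref. 8), who found the leading error term for a free endpoint. They assume that the minimized Hamiltonian is $C^2$, that the value function is $C^3$ near the optimal trajectory, and that the discrete adjoints converge with order one. They leave open the case of a nonsmooth Hamiltonian, which is the usual one for bang-bang, singular, or relaxed arcs.

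For $C^1$ data and partitions with a limiting step profile, we prove that the discrete and continuous optimal values satisfy
$$V_n=V+h_nE_*+o(h_n).\tag{1}$$
Here $E_*$ is the minimum of an explicit functional over the optimal controls and their possible modes of oscillation, and the scheme converges only to minimizers of this functional (Theorem 4.1). The right-hand side of the constraints must be *tame*. This is so if the multipliers are unique and normal. It is also so for almost every feasible right-hand side at which the equality constraints are regular, with no qualification on the inequalities.

For unique normal multipliers, in particular for a free endpoint, we deduce the error formula of Ref. 8 without smoothness of the Hamiltonian or of the value function (Theorem 4.2). The remainder is $o(h_n)$, and no higher power of $h_n$ is possible in general. We also give criteria for strong convergence and for chattering (Theorem 4.3), and treat classical controls for a free endpoint (Theorem 5.1).

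The main step, Theorem 3.1, reproduces an endpoint up to $o(h_n)$ while prescribing the distribution of the discrete control values. Endpoint estimates of order higher than one were obtained by Veliov for control-affine systems under structural conditions (Refs. 9 and 10). We vary the durations of the control values, as in Ref. 11, and round them by the linear-dependence method of Refs. 12 and 13. Selection by a second functional is the idea of development by $\Gamma$-convergence (Ref. 14). Lemma 2.1 and Proposition 2.1 adapt standard perturbation arguments (Ref. 15), and Lemma 3.2 adapts the classical expansion of the global error (Ref. 16).

## 2. Continuous Relaxed Optimal Control Problem

Let $I=[0,T]$. For a compact metric space $K$, let $\mathcal R(K)$ be the set of measurable maps from $I$ to the probability measures $M_1(K)$. Convergence in $\mathcal R(K)$ means convergence of the integrals of all bounded Carathéodory functions on $I\times K$. This set is convex, compact, and metrizable, and the $K$-valued step functions, viewed as Dirac measures, are dense in it (Ref. 2, Chapter IV). We use the metric $\operatorname{dist}$ given by testing against the 1-Lipschitz functions on $I\times K$ bounded by 1.

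Let $U$ be a compact subset of a Euclidean space, and set
$$P:=M_1(U),\qquad R:=\mathcal R(U),\qquad Y:=\mathcal R(P).$$
The elements of $R$ are the relaxed controls. Those of $Y$ describe oscillations of relaxed controls. Each $\nu\in Y$ has a barycenter $\bar\nu\in R$, given by $\bar\nu(t)=\int_P\rho\,\nu(t)(d\rho)$, and $\nu\mapsto\bar\nu$ is affine and continuous. For $r\in R$, define $[r]\in Y$ by $[r](t)=\delta_{r(t)}$. Thus $[r_n]\to\nu$ implies $r_n\to\bar\nu$.

We write $f(t,x,\sigma)=\int_Uf(t,x,u)\,\sigma(du)$ for any signed measure $\sigma$, and likewise for $f_t$ and $f_x$. The state $x=x^r$, with values in $\mathbb R^p$, solves
$$x'(t)=f(t,x(t),r(t)),\qquad x(0)=x_0.\tag{2}$$
Let $g=(g_0,g_1,g_2):\mathbb R^p\to\mathbb R\times\mathbb R^{m_1}\times\mathbb R^{m_2}$, $m=m_1+m_2$, and $G(r)=g(x^r(T))$. For $\nu\in Y$, put $x^\nu=x^{\bar\nu}$ and $G(\nu)=G(\bar\nu)$. An element of $R$ or $Y$ is *admissible at the level* $b=(b_1,b_2)\in\mathbb R^m$ if
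$$G_1=b_1,\qquad G_2\le b_2.\tag{3}$$
The continuous relaxed problem is to minimize $G_0$ on $R$ subject to (3). We denote its value by $V$ and the set of its optimal controls by $S$. The vector $(1,\dots,1)\in\mathbb R^{m_2}$ is written $\mathbf 1$.

**Assumption A1.** The functions $f,f_t,f_x$ are continuous on $I\times\mathbb R^p\times U$, $\|f\|\le M(1+\|x\|)$, and $g$ is of class $C^1$.

All states and Euler polygons then lie in a fixed ball. After a cutoff outside a larger ball, we may suppose that $f,f_t,f_x$ are bounded and uniformly continuous on $I\times\mathbb R^p\times P$.

Let $\Phi^r(t)$ be the transition matrix, from $t$ to $T$, of the linearization of (2). Both $x^r$ and $\Phi^r$ depend continuously on $r$ in the uniform norm. Hence the directional derivative
$$DG(r,r'-r'')=g_x(x^r(T))\int_I\Phi^r(t)f(t,x^r(t),r'(t)-r''(t))\,dt\tag{4}$$
is continuous on $R^3$. A *multiplier* of $r\in S$ is a nonzero $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, with $\lambda_0\ge0$ and $\lambda_2\ge0$, such that
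$$\lambda\cdot DG(r,r'-r)\ge0\quad\forall r'\in R,\qquad\lambda_2\cdot(G_2(r)-b_2)=0.\tag{5}$$
This is the integral form of the minimum principle. Define the convex cone
$$\Gamma(r):=\{\alpha DG(r,r'-r)\mid\alpha\ge0,\ r'\in R\}.$$
We call $r$ *regular* if $\Gamma(r)$ projects onto the whole factor $\mathbb R^{m_1}$. If $m_1=0$, every control is regular.

**Lemma 2.1.** Under Assumption A1, let $r$ be regular, $d\in\Gamma(r)$, $r_n\to r$, $0<s_n\to0$, and $\beta_n\to d_1$. For large $n$, there exist $\hat r_n=(1-\kappa_n)r_n+\kappa_nr_n'$, with $r_n'\in R$ and $0\le\kappa_n=O(s_n)$, such that
$$G_1(\hat r_n)=G_1(r_n)+s_n\beta_n,\qquad G(\hat r_n)=G(r_n)+s_nd+o(s_n).\tag{6}$$

**Proof.** The cone $\Gamma(r)$ contains $d$, and it contains vectors projecting onto plus and minus each unit vector of $\mathbb R^{m_1}$. Hence there are finitely many $q_j\in R$ and continuous functions $\alpha_j\ge0$ on $\mathbb R^{m_1}$ such that
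$$\Delta(\xi):=\sum_j\alpha_j(\xi)DG(r,q_j-r)$$
satisfies $\Delta(0)=d$ and $\Delta_1(\xi)=d_1+\xi$. For $\|\xi\|\le1$ and large $n$, set
$$r_n(\xi)=r_n+s_n\sum_j\alpha_j(\xi)(q_j-r_n),\qquad\Delta^n(\xi)=[G(r_n(\xi))-G(r_n)]/s_n.$$
Integrating (4) along the segment from $r_n$ to $r_n(\xi)$ and using its continuity, we get $\Delta^n\to\Delta$ uniformly. The continuous maps $\xi\mapsto\xi+\beta_n-\Delta_1^n(\xi)$ therefore tend uniformly to zero. By Brouwer's theorem, they have fixed points $\xi_n\to0$. Take $\hat r_n=r_n(\xi_n)$. □

The lemma also applies in $Y$. If $\nu_n\to\nu$ and $\bar\nu_n=r_n$, then $(1-\kappa_n)\nu_n+\kappa_n[r_n']$ tends to $\nu$ and has barycenter $\hat r_n$.

**Definition 2.1.** The level $b$ is *tame* if $S\ne\emptyset$, every $r\in S$ is regular, and each $r\in S$ admits a vector $\mu\in\mathbb R^m$ with the following properties, for all $c\in\mathbb R^m$ and all sequences $0<s_n\to0$.

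(T1) If $r_n\to r$, $c_n\to c$, and $r_n$ is admissible at the level $b+s_nc_n$ for large $n$, then
$$\liminf\,[G_0(r_n)-V]/s_n\ge-\mu\cdot c.$$

(T2) If $\bar\nu=r$, there exist $\nu_n\to\nu$, admissible at the level $b+s_nc$ for large $n$, with
$$\limsup\,[G_0(\nu_n)-V]/s_n\le-\mu\cdot c.$$

Together these properties determine $\mu$, and we set $\lambda^r:=(1,\mu)$. This is a multiplier of $r$, as one sees by applying (T1) to $r_n=r+s_n(r'-r)$ and to $r_n=r$.

**Proposition 2.1.** Under Assumption A1, suppose that $S\neq\emptyset$ and that each $r\in S$ has exactly one multiplier up to a positive factor, with $\lambda_0>0$. Then $b$ is tame. This hypothesis always holds if $m=0$.

**Proof.** Let $(1,\mu)$ be the multiplier of $r$. Consider the convex cone
$$\Gamma(r)+\{(y_0,0,y_2)\mid y_0\ge0,\ y_2^j\ge0\text{ for each }j\text{ active at }r\}.$$
By (5), its dual is the ray through $(1,\mu)$. Hence it contains the open half-space $(1,\mu)\cdot y>0$. It follows that $r$ is regular and that, for any $c$ and $\varepsilon>0$, some $d\in\Gamma(r)$ satisfies
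$$d_0\le-\mu\cdot c+\varepsilon,\qquad d_1=c_1,\qquad d_2^j<c_2^j\quad\text{for active }j.\tag{7}$$
Apply Lemma 2.1 to the constant sequence $\nu$, with this $d$ and $\beta_n=c_1$. Letting $\varepsilon$ tend to zero slowly with $n$ gives (T2).

For (T1), choose $d$ as in (7) for $-c$, and apply the lemma to $r_n$ with $\beta_n=-(c_n)_1$. For large $n$, $\hat r_n$ is admissible at the level $b$. Thus
$$V\le G_0(r_n)+s_n(\mu\cdot c+\varepsilon)+o(s_n),$$
and $\varepsilon$ is arbitrary. □

The next proof uses two classical results (Ref. 17, 3.1.9 and 3.2.3). By Stepanov's theorem, a real function $\psi$ on $\mathbb R^m$ is differentiable at almost every $\beta$ where it is pointwise Lipschitz, that is, where $\psi(\beta')-\psi(\beta)=O(\|\beta'-\beta\|)$. For functions taking the value $+\infty$, we apply this to $\arctan\psi$. By the area formula, a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ sends null sets, and the zero set of its Jacobian, to null sets.

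**Proposition 2.2.** Under Assumption A1, let $m\ge1$, and let $\mathcal L$ be the set of feasible levels at which every optimal control is regular. Then almost every $b\in\mathcal L$ is tame. In particular, if $m_1=0$, almost every feasible level is tame.

**Proof.** Let $\mathcal W$ be a countable family of closed subsets of $Y$ that contains $Y$ and a neighborhood base of each point. For $W\in\mathcal W$ and $y\in\mathbb R^{1+m}$, set
$$\varphi_W(y)=\min\Big\{\max\big(G_0(\nu)-y_0,\ \max_j(G_2^j(\nu)-y_2^j)\big)\ \Big|\ \nu\in W,\ G_1(\nu)=y_1\Big\},$$
with $\min\emptyset=+\infty$. Put $\varphi=\varphi_Y$, so that $\varphi\le\varphi_W$. The inequality $\varphi_W(y)\le0$ means that some $\nu\in W$ is admissible at the level $(y_1,y_2)$ and has cost at most $y_0$. With $\psi_W(\beta)=\varphi_W(0,\beta)$ and $\psi=\psi_Y$, we have
$$\varphi_W(y)=\psi_W(y_1,y_2-y_0\mathbf 1)-y_0.\tag{8}$$

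*Step 1: Lipschitz estimates.* Fix $b\in\mathcal L$ and let $\omega=(V,b)$. Then $\varphi(\omega)=0$. Call $W$ *relevant* if its interior contains some $\nu$ with $\bar\nu\in S$.

Suppose that $\nu_n\to\nu$ with $\bar\nu\in S$, that $y^n\ne\hat y^n$ both tend to $\omega$, and that $G_1(\nu_n)=y_1^n$. Put $s_n=\|\hat y^n-y^n\|$, and pass to a subsequence on which $(\hat y_1^n-y_1^n)/s_n$ converges. Regularity and Lemma 2.1 give $\hat\nu_n\to\nu$ with
$$G_1(\hat\nu_n)=\hat y_1^n,\qquad G(\hat\nu_n)-G(\nu_n)=O(s_n).\tag{9}$$
Taking $\nu_n=\nu$ and $y^n=\omega$, we see that $\varphi_W(y)\le C_W\|y-\omega\|$ near $\omega$, for every relevant $W$.

In particular, $\varphi$ is finite near $\omega$. Moreover, as $y\to\omega$, the minimizers defining $\varphi(y)$ cluster only at points with barycenter in $S$. If $\varphi$ were not Lipschitz near $\omega$, there would be $y^n,\hat y^n\to\omega$ with $\varphi(\hat y^n)-\varphi(y^n)>ns_n$. This contradicts (9), applied to minimizers $\nu_n$ for $y^n$. So $\varphi$ is Lipschitz near $\omega$. Since $\varphi\le\varphi_W$, every relevant $\varphi_W$ vanishes at $\omega$ and is pointwise Lipschitz there.

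*Step 2: The exceptional set.* On the open set $\Omega$ where $\psi$ is finite and locally Lipschitz, define
$$\Theta(\beta)=(\beta_1,\beta_2+\psi(\beta)\mathbf 1).$$
Let $Z$ consist of those $\beta\in\Omega$ at which either some $\psi_W$ is finite and pointwise Lipschitz but not differentiable, or $\det\Theta'(\beta)=0$. By the two results quoted above, $\Theta(Z)$ is null.

Let $b\in\mathcal L\setminus\Theta(Z)$, and put $\beta=(b_1,b_2-V\mathbf 1)$. By (8) and Step 1, $\beta\in\Omega$, $\psi(\beta)=V$, and $\Theta(\beta)=b$. Hence $\beta\notin Z$, and all relevant $\varphi_W$ are differentiable at $\omega$. They have a common gradient $-\lambda$, because $\varphi_W-\varphi$ has a minimum at $\omega$. Since $\varphi$ is nonincreasing in $y_0$, we have $\lambda_0\ge0$. By (8),
$$\lambda_0=1+\nabla_{\beta_2}\psi(\beta)\cdot\mathbf 1=\det\Theta'(\beta)\ne0.$$

*Step 3: Tameness.* Put $\mu=(\lambda_1,\lambda_2)/\lambda_0$. For relevant $W$, $\alpha\in\mathbb R$, and $c_n\to c$,
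$$\varphi_W(\omega+s_n(\alpha,c_n))=-s_n\lambda_0(\alpha+\mu\cdot c)+o(s_n).$$
For $W=Y$ and $\alpha<-\mu\cdot c$, this is eventually positive, which proves (T1). For $\alpha>-\mu\cdot c$, it is eventually negative. Letting $W$ shrink to $\nu$ and $\alpha$ decrease to $-\mu\cdot c$, slowly with $n$, proves (T2). □

## 3. Discrete Relaxed Optimal Control Problem

For each $n$, take a partition $0=t_0<\dots<t_k=T$ with cells $I_i$ of length $h_{ni}$. We omit the index $n$ from nodes and cells. Put $h_n=\max_ih_{ni}$, and let $w_n=h_{ni}/h_n$ on $I_i$.

**Assumption A2.** We have $h_n\to0$, and $w_n\to w$ in $L^1(I)$.

For uniform partitions, $w=1$. The assumption passes to subsequences, and so do all results below.

Let $R_n$ be the set of controls $r_n\in R$ with a constant value $r_{ni}$ on each $I_i$. The discrete state is given by
$$x_{n,i+1}=x_{ni}+h_{ni}f(t_i,x_{ni},r_{ni}),\qquad x_{n0}=x_0,\tag{10}$$
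and we put $G_n=(G_{0n},G_{1n},G_{2n})$, $G_n(r_n)=g(x_{nk})$. The discrete relaxed problem $\mathrm{DRP}_n$ is to minimize $G_{0n}$ on $R_n$ subject to $G_{1n}=b_1$ and $G_{2n}\le b_2$. Its value is $V_n$, and the minimum is attained whenever the problem is feasible. Ref. 1 perturbs the constraints by the least amount that ensures feasibility, so a feasible $\mathrm{DRP}_n$ is exactly the problem considered there.

Define $\Phi_{nk}=\mathrm{Id}$ and $\Phi_{ni}=\Phi_{n,i+1}[\mathrm{Id}+h_{ni}f_x(t_i,x_{ni},r_{ni})]$. By the convergence of the discrete states and adjoints (Ref. 1, Lemmas 4.2 and 4.4), $r_n\to r$ implies
$$\max_i\|x_{ni}-x^r(t_i)\|\to0,\qquad\max_i\|\Phi_{ni}-\Phi^r(t_i)\|\to0.\tag{11}$$

**Lemma 3.1.** Under Assumptions A1 and A2, Lemma 2.1 holds with $G_n$ in place of $G$ and with $r_n,r_n'\in R_n$.

**Proof.** We have
$$DG_n(r_n,r_n'-r_n'')=g_x(x_{nk})\sum_ih_{ni}\Phi_{n,i+1}f(t_i,x_{ni},r_{ni}'-r_{ni}'').$$
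By (11), this tends to (4) whenever the three arguments converge. Repeat the proof of Lemma 2.1, replacing $q_j$ in the definition of $r_n(\xi)$ by its cell averages, which converge to $q_j$. □

For $\rho\in P$, $\nu\in Y$, and $r=\bar\nu$, define
$$a(t,x,\rho):=f_t(t,x,\rho)+f_x(t,x,\rho)f(t,x,\rho),\tag{12}$$
$$e(\nu):=-\frac12\int_Iw(t)\Phi^r(t)\int_Pa(t,x^r(t),\rho)\,\nu(t)(d\rho)\,dt.\tag{13}$$
The map $e$ is continuous on $Y$. The function $a$ is quadratic in $\rho$, which is why $Y$ is needed.

**Lemma 3.2.** Under Assumptions A1 and A2, if $r_n\in R_n$ and $[r_n]\to\nu$, then
$$x_{nk}=x^{r_n}(T)+h_ne(\nu)+o(h_n).$$

**Proof.** On $I_i$, the second derivative of $x^{r_n}$ is $a(t,x^{r_n}(t),r_{ni})$. Thus $y_i=x^{r_n}(t_i)$ satisfies, uniformly in $i$,
$$y_{i+1}=y_i+h_{ni}f(t_i,y_i,r_{ni})+\tfrac12h_{ni}^2a(t_i,y_i,r_{ni})+o(h_{ni}^2).$$
By Gronwall's inequality, $\eta_i=(x_{ni}-y_i)/h_n$ is bounded. Subtracting from (10), we obtain
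$$\eta_{i+1}=[\mathrm{Id}+h_{ni}f_x(t_i,x_{ni},r_{ni})]\eta_i-\frac{h_{ni}^2}{2h_n}a(t_i,x_{ni},r_{ni})+h_{ni}\,o(1).$$
Hence
$$\eta_k=-\frac1{2h_n}\sum_ih_{ni}^2\Phi_{n,i+1}a(t_i,x_{ni},r_{ni})+o(1).\tag{14}$$
By (11) and Assumption A2, this equals $-\frac12\int_Iw\,\Phi^ra(t,x^r,r_n)\,dt+o(1)$, with $r=\bar\nu$. The limit is $e(\nu)$, because $[r_n]\to\nu$. □

The next lemma replaces many short durations by a few long ones, while nearly preserving the terms of second order.

**Lemma 3.3.** For $j=1,\dots,N$, let $F_j=(1,f_j)\in\mathbb R^{1+p}$ and $A_j\in\mathbb R^{p\times(1+p)}$ have norms at most $C_0$. Suppose that the indices are divided into $J$ classes, within each of which both the $F_j$ and the $A_j$ differ by at most $\delta$. Set
$$B(\theta)=\sum_{i<j}\theta_i\theta_jA_jF_i+\frac12\sum_j\theta_j^2A_jF_j.$$
Given $\sigma>0$ and $\tau\in[0,\sigma]^N$ with $\sum\tau_j=\ell$, there exists $\theta\in[0,\sigma]^N$ such that:

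(i) $\sum(\theta_j-\tau_j)F_j=0$ over each class;

(ii) at most $\ell/\sigma+(2p+1)J$ entries of $\theta$ are nonzero;

(iii) $\|B(\theta)-B(\tau)\|\le(2p+2)C_0\delta\sigma\ell$.

**Proof.** Start with $\theta=\tau$, and call $j$ *free* if $0<\theta_j<\sigma$. Suppose that some class has $2p+2$ free indices. There is a vector $v\ne0$, supported on these indices, that solves the $2p+1$ linear equations
$$\sum_jv_jF_j=0,\qquad B'(\theta)v=0.$$
Choose its sign so that $\theta\cdot v\ge0$, and its length maximal subject to $\theta+v\in[0,\sigma]^N$. Replace $\theta$ by $\theta+v$. The number of free indices decreases, so the process stops. At that point (i) and (ii) hold.

At each step, $B$ changes by $B(v)$. Fix an index $*$ in the class used. Since $\sum v_j=0$, we may subtract $\frac12(\sum v_j)^2A_*F_*$ from $B(v)$. As $\|A_jF_i-A_*F_*\|\le2C_0\delta$ in this class,
$$\|B(v)\|\le C_0\delta\Big(\sum|v_j|\Big)^2\le(2p+2)C_0\delta\sum v_j^2.$$
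The same step increases $\sum\theta_j^2$ by at least $\sum v_j^2$, and $\sum\theta_j^2$ never exceeds $\sigma\ell$. Summing over the steps gives (iii). □

**Theorem 3.1.** Under Assumptions A1 and A2, let $\nu_n\to\nu$ in $Y$. There exist $r_n\in R_n$ such that $[r_n]\to\nu$ and
$$x_{nk}=x^{\nu_n}(T)+h_ne(\nu)+o(h_n).\tag{15}$$

**Proof.** Write $h=h_n$. By density, choose step functions $q_n:I\to P$, with unrestricted jump points, such that
$$[q_n]\to\nu,\qquad\|x^{q_n}(T)-x^{\nu_n}(T)\|\le h^2.$$
Fix $\varepsilon\in(0,1)$. Below, $C$ is independent of $\varepsilon$ and $n$. Put $\delta=\varepsilon^2$ and $\sigma=h/\varepsilon$. Divide $P$ into $J$ sets of diameter at most $\delta$, on each of which $f(t,x,\cdot)$ and $(f_t,f_x)(t,x,\cdot)$ vary by at most $\delta$ for all $(t,x)$. Let $K=(2p+1)J/\varepsilon$. For large $n$, divide $I$ into blocks of equal length $\ell\in[Kh,2Kh]$.

Consider a block starting at $t_*$, and let $x_*=x^{q_n}(t_*)$. On this block, $q_n$ takes successive values $\rho_j$ for durations $\tau_j$. After subdividing, $\tau_j\le\sigma$. Put
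$$f_j=f(t_*,x_*,\rho_j),\qquad A_j=(f_t,f_x)(t_*,x_*,\rho_j).$$
Use the same values in the same order, but with any durations $\theta_j\ge0$ of sum $\ell$, starting from $x_*$. At time $s$ after the start of the $j$th piece, Taylor's formula gives
$$x'=f_j+A_j\Big(\sum_{i<j}\theta_iF_i+sF_j\Big)+o(\ell).$$
The state at the end of the block is therefore
$$x_*+\sum_j\theta_jf_j+B(\theta)+o(\ell^2).\tag{16}$$
The remainder depends only on the bounds and moduli of continuity of $f,f_t,f_x$, and not on the number of pieces.

Apply Lemma 3.3 on every block, with the classes given by the partition of $P$. Let $q_n'$ be the resulting step function. By (16), the change made on one block moves its final state by at most $C\varepsilon h\ell+o(\ell^2)$. The flows of (2) are uniformly Lipschitz, so summing over the blocks gives
$$\|x^{q_n'}(T)-x^{q_n}(T)\|\le C\varepsilon h+o(h).$$
By (i), $q_n$ and $q_n'$ spend the same time in each of the $J$ sets on every block. Hence $\operatorname{dist}([q_n],[q_n'])\le C(\ell+\delta)$. Since $(2p+1)J\le\ell/\sigma$, property (ii) shows that $q_n'$ has at most $2T\varepsilon/h$ pieces.

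Let $r_n\in R_n$ consist of the cell averages of $q_n'$. The two controls differ on at most $2T\varepsilon/h$ cells, of total length at most $2T\varepsilon$. On such a cell, both flows send $x$ to $x+h_{ni}f(t_i,x,r_{ni})+O(h^2)$. Consequently,
$$\limsup h^{-1}\|x^{r_n}(T)-x^{\nu_n}(T)\|\le C\varepsilon,\qquad\limsup\operatorname{dist}([r_n],\nu)\le C\varepsilon.$$
Let $\varepsilon$ tend to zero slowly with $n$, and apply Lemma 3.2. □

Since $Y$ is compact and $e$ is continuous, Lemma 3.2 and Theorem 3.1 show that the reachable set of (10) is at Hausdorff distance $o(h_n)$ from $\{x^\nu(T)+h_ne(\nu)\mid\nu\in Y\}$.

## 4. Convergence and Selection

Let $b$ be tame. For $r\in S$, the adjoint state is $z^r(t)=\lambda^r\cdot g_x(x^r(T))\Phi^r(t)$. On the set $Y_S:=\{\nu\in Y\mid\bar\nu\in S\}$, define
$$E(\nu):=-\frac12\int_Iw(t)\int_Pz^r(t)\cdot a(t,x^r(t),\rho)\,\nu(t)(d\rho)\,dt,\qquad r=\bar\nu.\tag{17}$$
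For $r\in S$, put $\bar E(r)=\min\{E(\nu)\mid\bar\nu=r\}$. We call a sequence $\{r_n\}$ *nearly optimal* if $r_n$ is admissible for the $\mathrm{DRP}_n$ for large $n$ and $G_{0n}(r_n)=V_n+o(h_n)$. Every sequence of discrete optimal controls is nearly optimal.

**Theorem 4.1.** Under Assumptions A1 and A2, let $b$ be tame (see Propositions 2.1 and 2.2). Then:

(i) The $\mathrm{DRP}_n$ is feasible for large $n$, the functional $E$ attains its minimum $E_*$ on $Y_S$, and
$$V_n=V+h_nE_*+o(h_n).$$

(ii) If $\{r_n\}$ is nearly optimal, every cluster point of $\{[r_n]\}$ lies in $Y_S$ and minimizes $E$. In particular, $\{r_n\}$ has cluster points, and each of them is optimal and minimizes $\bar E$ on $S$.

(iii) Conversely, every minimizer of $E$ on $Y_S$ is the limit of $\{[r_n]\}$ for some nearly optimal sequence.

**Proof.** *Upper bound.* Let $\nu\in Y_S$, $r=\bar\nu$, $\lambda^r=(1,\mu)$, and $\gamma=g_x(x^r(T))e(\nu)$. Then
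$$E(\nu)=\gamma_0+\mu\cdot(\gamma_1,\gamma_2).$$
Given $\varepsilon>0$, take $\nu_n$ from (T2), with $s_n=h_n$ and $c=(-\gamma_1,-\gamma_2-\varepsilon\mathbf 1)$. Theorem 3.1 gives $r_n\in R_n$ with $[r_n]\to\nu$ and $G_n(r_n)=G(\nu_n)+h_n\gamma+o(h_n)$. Thus
$$G_{1n}(r_n)=b_1+o(h_n),\qquad G_{2n}(r_n)\le b_2-\varepsilon h_n\mathbf 1+o(h_n),$$
$$G_{0n}(r_n)\le V+h_n[E(\nu)+\varepsilon\mu_2\cdot\mathbf 1]+o(h_n).$$
Apply Lemma 3.1 with $d=0$, $s_n=h_n$, and $\beta_n=[b_1-G_{1n}(r_n)]/h_n$. This restores the equality constraint and changes $G_n$ by $o(h_n)$, so $\hat r_n$ is admissible for large $n$. Also $[\hat r_n]\to\nu$, since $\hat r_n(t)-r_n(t)$ has total variation at most $2\kappa_n$ for all $t$. Letting $\varepsilon$ tend to zero slowly, we obtain admissible controls with
$$[\hat r_n]\to\nu,\qquad V_n\le G_{0n}(\hat r_n)\le V+h_nE(\nu)+o(h_n).\tag{18}$$

*Lower bound.* Let $\{r_n\}$ be nearly optimal, and suppose that $[r_n]\to\nu$ along a subsequence. With $r=\bar\nu$ and $\gamma$ as above, Lemma 3.2 gives
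$$G_n(r_n)=G(r_n)+h_n\gamma+o(h_n).$$
Hence $r$ is admissible, and (18) shows that $r\in S$. Moreover, $r_n$ is admissible for the continuous problem at a level $b+h_nc_n$, where $c_n\to-(\gamma_1,\gamma_2)$. By (T1), along this subsequence,
$$\liminf\frac{V_n-V}{h_n}=\liminf\frac{G_{0n}(r_n)-V}{h_n}\ge\gamma_0+\mu\cdot(\gamma_1,\gamma_2)=E(\nu).\tag{19}$$

Since (18) holds for every element of $Y_S$, this $\nu$ minimizes $E$, and $(V_n-V)/h_n\to E_*$ along the subsequence. Compactness of $Y$ now gives (i) and (ii). Assertion (iii) follows from (i) and (18). □

When the multipliers are unique, the error can be computed from the discrete solution alone. By Theorem 3.2 of Ref. 1, an optimal control of the $\mathrm{DRP}_n$ has a multiplier $\lambda_n$, defined as in (5) with $G_n$ and $R_n$. The discrete adjoint is $z_{ni}=\lambda_n\cdot g_x(x_{nk})\Phi_{ni}$.

**Theorem 4.2.** Under Assumptions A1 and A2 and the hypothesis of Proposition 2.1, let $r_n$ be optimal for the $\mathrm{DRP}_n$. For large $n$, its multiplier can be normalized by $\lambda_{0n}=1$, and then
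$$V_n-V=-\frac12\sum_{i=0}^{k-1}h_{ni}^2\,z_{n,i+1}\cdot a(t_i,x_{ni},r_{ni})+o(h_n).\tag{20}$$

**Proof.** Every subsequence has a further subsequence on which $[r_n]\to\nu$ and $\lambda_n/\|\lambda_n\|\to\lambda$. By Theorem 4.1, $r=\bar\nu\in S$ and $E(\nu)=E_*$. The convergence of $G_n$ and $DG_n$ shows that $\lambda$ is a multiplier of $r$, hence a positive multiple of $\lambda^r$. The normalization is therefore possible, and it gives $\lambda_n\to\lambda^r$. The right-hand side of (14) tends to $e(\nu)$, so the first term on the right of (20), divided by $h_n$, tends to $E(\nu)=E_*$. Now use Theorem 4.1(i). □

For an autonomous problem with smooth $H(x,z)=\min_uz\cdot f(x,u)$, the density in (20) is $-\frac12H_x\cdot H_z$, as in Ref. 8.

The selection also governs the oscillations of the discrete solutions. For $r\in S$ and a signed measure $\sigma$ on $U$, put
$$Q_t(\sigma)=-z^r(t)\cdot f_x(t,x^r(t),\sigma)f(t,x^r(t),\sigma).$$

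**Theorem 4.3.** Under the hypotheses of Theorem 4.1, suppose that $w>0$ a.e. Let a subsequence of a nearly optimal sequence converge to $r$, let $x_n$ be its Euler polygons, and put $x=x^r$.

(i) Suppose that, for a.e. $t$, we have $Q_t(\rho-r(t))>0$ whenever $\rho\in P$ is carried by the support of $r(t)$ and $f(t,x(t),\rho-r(t))\ne0$. Then $x_n'\to x'$ in $L^2$.

(ii) Suppose that $r=(r^++r^-)/2$, with $r^\pm\in R$ and $\int_Iw\,Q_t(r^+(t)-r(t))\,dt<0$. Then no subsequence of $\{x_n'\}$ converges in $L^2$.

**Proof.** If $\bar\nu=r$, expanding the quadratic form about $r(t)$ gives
$$E(\nu)=E([r])+\frac12\int_Iw(t)\int_PQ_t(\rho-r(t))\,\nu(t)(d\rho)\,dt.\tag{21}$$
Along any further subsequence with $[r_n]\to\nu$, the limit $\nu$ minimizes $E$, and
$$\|x_n'-x'\|_{L^2}^2\to\int_I\int_P\|f(t,x(t),\rho-r(t))\|^2\,\nu(t)(d\rho)\,dt.\tag{22}$$
In case (i), note that $\nu(t)$-almost every $\rho$ is carried by the support of its barycenter $r(t)$. Thus (21) and $E(\nu)\le E([r])$ force the limit in (22) to vanish.

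In case (ii), the element $([r^+]+[r^-])/2$ shows that $E_*<E([r])$. If the limit in (22) vanished, (21) would give $E(\nu)=E([r])$, a contradiction. Since $x_n\to x$ uniformly, $x'$ is the only possible limit of $x_n'$. □

In the following examples, $T=1$, $x_0=0$, and the partitions are uniform with step $h$. Subscripts denote components.

**Example 4.1.** Let $U=\{-1,1\}$ and
$$x_1'=u,\qquad x_2'=\alpha x_1^2+\kappa x_1u,\qquad g_0=x_2-\kappa x_1^2/2,$$
with $\alpha\in\{0,1\}$ and no constraints. Then $G_0=\alpha\int x_1^2\,dt$ and
$$E(\nu)=-\frac\kappa2\int_I\int_P\Big(\int_Uu\,d\rho\Big)^2\nu(t)(d\rho)\,dt.$$
If $\alpha=0$ and $\kappa=-1$, every control is optimal, but the scheme selects only $r=(\delta_{-1}+\delta_1)/2$. If $\alpha=\kappa=1$, this $r$ is the only optimal control, the discrete solutions chatter, and $E_*=-1/2$, whereas $E([r])=0$. Thus evaluating the local error along the optimal control can give the wrong constant.

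**Example 4.2.** Let $U=[0,1]\times[-1,1]$ and $x'=(u_1,u_2,2t-1)$. The continuous reachable set is $U\times\{0\}$, and the discrete one is $U\times\{-h\}$.

(a) Minimize $x_1$ subject to $(1-x_1)(x_1-x_3)\le0$. Then $V=0$. The discrete constraint holds exactly when $x_1=1$. Hence the perturbations prescribed in Ref. 1 vanish, $V_n=1$, and no cluster point is optimal. All hypotheses of Theorem 4.1 of Ref. 1 are satisfied. This also shows that the null set in Proposition 2.2 cannot be removed.

(b) Let $\chi(s)=\frac12s\sin\log s$ and $\chi(0)=0$. Minimize $x_2$ subject to the two $C^1$ constraints
$$\chi(x_1^2)\pm(x_1^2+x_3)-x_2\le0.$$
Since $|\chi'|<1$, we get $V=0$ and $V_n=\chi(h)$. Every multiplier has $\lambda_0>0$, yet $(V_n-V)/h$ has no limit. So normality alone does not imply (1).

(c) Minimize $\exp(-1/x_1)+x_1x_3$ without constraints, the exponential being zero for $x_1\le0$. The data are $C^\infty$, and $V=E_*=0$. The discrete optimal endpoint $x_1=\xi$ tends to zero and satisfies $\exp(-1/\xi)=h\xi^2$, so that $\xi\sim1/\log(1/h)$. The remainders in (1) and (20) are $h\xi^2-h\xi$ and $h\xi^2$. Neither is $O(h^{1+\varepsilon})$ for any $\varepsilon>0$.

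## 5. Approximation by Classical Controls

Suppose now that the endpoint is free. Let $C_n\subset R_n$ be the set of controls with a constant value in $U$ on each cell, and let $V_n^C$ be the minimum of $G_{0n}$ on $C_n$. For $r\in R$, let $r^\sharp(t)$ be the image of $r(t)$ under $u\mapsto\delta_u$. The map $r\mapsto r^\sharp$ is continuous from $R$ to $Y$, and $u^\sharp=[u]$ for classical controls $u$. For $r\in S$,
$$E(r^\sharp)=-\frac12\int_Iw(t)\int_Uz^r(t)\cdot(f_t+f_xf)(t,x^r(t),u)\,r(t)(du)\,dt.$$

**Theorem 5.1.** Under Assumptions A1 and A2, let $m=0$. Then
$$V_n^C=V+h_n\min_{r\in S}E(r^\sharp)+o(h_n),$$
and every cluster point in $R$ of minimizers of $G_{0n}$ on $C_n$ lies in $S$ and attains this minimum.

**Proof.** Let $r\in S$, and apply Theorem 3.1 with $\nu_n=r^\sharp$. The step functions $q_n$ in its proof can be taken classical. We obtain $r_n\in R_n$ with
$$G_{0n}(r_n)=V+h_nE(r^\sharp)+o(h_n),$$
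and $r_{ni}$ is a Dirac measure except for $i$ in a set $\Lambda_n$ with $\sum_{i\in\Lambda_n}h_{ni}\to0$. Let $x_{ni}$ and $z_{ni}$ be the discrete state and adjoint of $r_n$, with $\lambda_n=1$.

For $i\in\Lambda_n$, Carathéodory's theorem gives points $u_{ij}\in U$ and a probability row $(\alpha_{ij})_{j=0}^p$ such that
$$\sum_j\alpha_{ij}y_{ij}=0,\qquad y_{ij}:=h_{ni}[f(t_i,x_{ni},u_{ij})-f(t_i,x_{ni},r_{ni})].$$
We round these rows as in Ref. 13, keeping track of the quantity $L=\sum_{i,j}\alpha_{ij}z_{n,i+1}\cdot y_{ij}$, which is initially zero. Call a row *fractional* if it is not a unit vector.

Take $l=0,\dots,k-1$ in turn. As long as $p+1$ rows with $i\le l$ are fractional, choose two positive entries in each of them. Transferring weight within these pairs gives $p+1$ parameters, so some nonzero transfer preserves $\sum_{i\le l}\sum_j\alpha_{ij}y_{ij}=0$. Orient it so that $L$ does not increase, and follow it until an entry vanishes. After the last stage, replace each remaining fractional row by a unit vector, again without increasing $L$.

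This selects one point $u_{ni}$ and one vector $y_i$ for each $i\in\Lambda_n$. For the other $i$, put $u_{ni}=r_{ni}$ and $y_i=0$. After stage $l$, at most $p$ rows with $i\le l$ are ever changed. Hence
$$\max_l\Big\|\sum_{i\le l}y_i\Big\|\le Ch_n,\qquad\sum_iz_{n,i+1}\cdot y_i\le0.\tag{23}$$
Let $x_{ni}+\Delta_i$ be the discrete state of $u_n\in C_n$. Then
$$\Delta_{i+1}=\Delta_i+y_i+h_{ni}[f(t_i,x_{ni}+\Delta_i,u_{ni})-f(t_i,x_{ni},u_{ni})].$$
By (23) and Gronwall's inequality, $\Delta_i=O(h_n)$ uniformly. The bracket differs from $f_x(t_i,x_{ni},r_{ni})\Delta_i$ by $o(h_n)$ if $i\notin\Lambda_n$, and by $O(h_n)$ if $i\in\Lambda_n$. Multiplying by $z_{n,i+1}$ and summing, we get
$$G_{0n}(u_n)-G_{0n}(r_n)=z_{nk}\cdot\Delta_k+o(h_n)=\sum_iz_{n,i+1}\cdot y_i+o(h_n)\le o(h_n).$$
Thus $V_n^C\le V+h_nE(r^\sharp)+o(h_n)$ for every $r\in S$.

Conversely, let minimizers $u_n\in C_n$ converge to $r$ along a subsequence. The upper bound and (11) give $r\in S$. Since $[u_n]=u_n^\sharp\to r^\sharp$, Lemma 3.2 yields
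$$V_n^C=G_0(u_n)+h_nE(r^\sharp)+o(h_n)\ge V+h_nE(r^\sharp)+o(h_n).$$
The two bounds and the compactness of $R$ prove the theorem. □

The classical and relaxed constants can differ. In Example 4.1, with $\alpha=1$ and $\kappa=-1$, we have $V_n=0$ and $V_n^C=h/2+o(h)$.
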